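# The Cost of Determinism in Pliable Index Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—In pliable index coding, a server with $m$ messages must deliver to each of $n$ clients any one message that she lacks. Song and Fragouli showed how to do this deterministically with $O(\log^2 n)$ transmissions, given an $m$-bit description of every client's side information. We ask how far these descriptions can be shortened, when each client reports in $r$ rounds of $B$ bits. For deterministic protocols, scalar linear codes and fixed $r$, we prove that the optimal worst-case code length is $(1+o(1))\Lambda$, where $\Lambda=m\,(\log_2 n/(rB))^r$, provided that $n$ is superpolynomial in $m$ and $\log m\log n\ll\Lambda\ll m$. When $m^5\le n\le m^{O(1)}$, keeping the length $O(\log^2 n)$ takes $\Theta(m/\log n)$ bits per client in one round and $\Theta(\sqrt m)$ bits in two. We also consider arbitrary codes, with $m$ and $n$ polynomially related. To guarantee polylogarithmic length deterministically, one-round reports need $m/\mathrm{polylog}(m)$ bits, and a one-pass server needs $nm/\mathrm{polylog}(m)$ bits of memory.

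## I. INTRODUCTION

Index coding [1] saves broadcast transmissions by exploiting the messages that clients already hold. Before it can do so, the server has to learn what they hold. Each of the $n$ clients may have any subset of the $m$ messages, so a full description takes $nm$ bits.

In pliable index coding, due to Brahma and Fragouli [2], a client accepts any message that is new to her. Their randomized scheme can be run with no description at all, and then satisfies every client with high probability in $O(\log m\log n)$ transmissions. Song and Fragouli [3], [4] removed the randomness. Their algorithm BinGreedy always succeeds with $O(\log^2 n)$ transmissions, but it reads the full description. It is natural to ask how much of this description a deterministic guarantee needs.

Earlier work on an uninformed server fixes in advance what the server knows. If it knows nothing, a linear code needs $m$ transmissions [5]. The case where it knows only the amount of side information is treated in [2], [6], and in [7] for conventional index coding. Here the designer may choose what the clients report, and we limit only the number of bits and rounds. We know of no earlier bounds on this tradeoff. The closest results concern other search problems, where deterministic streaming algorithms need far more memory than randomized ones. Assadi, Chen and Sun [8] proved this for graph coloring, and Stoeckl [9] for finding a missing item.

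Our main result is a lower bound for all deterministic protocols that output scalar linear codes, together with a protocol that meets it. With a fixed number $r$ of rounds, and $B$ bits per client per round, the optimal length is governed by

$$\Lambda=m\left(\frac{\log n}{rB}\right)^{r}. \tag{1}$$

It is $\Theta(\Lambda)$ when $n\ge m^5$ and $\log m\log n\le\Lambda\le m$. It is $(1+o(1))\Lambda$ when $n$ is superpolynomial in $m$ and $\log m\log n\ll\Lambda\ll m$. Thus, in one round, the code length times the report length is asymptotically $m\log n$. The lower bound lets the server choose any field, while the protocol uses binary codes. In particular, for $m^5\le n\le m^{O(1)}$, one-round reports can be shorter than the input of BinGreedy by a factor of order $\log n$, and by no more, if linear codes of length $O(\log^2 n)$ are still required.

We prove two further results. First, this saving of a factor $\log n$ is attained by an explicit polynomial time algorithm. Second, we give lower bounds for nonlinear codes, which also apply to far fewer clients. Once $n$ and $m$ exceed a fixed polynomial in $K$ and $\log m$, guaranteeing length $K$ takes $\Omega(m/K^2)$ bits per client in one round, and $\Omega(nm/(K^5\log^2 m))$ bits of server memory in one pass.

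## II. PROBLEM FORMULATION

The server holds messages $b_1,\dots,b_m$. We write $[m]=\{1,\dots,m\}$, and logarithms are to base 2. Client $i\in[n]$ lacks the messages indexed by a nonempty *requirement set* $R_i\subseteq[m]$ and has all the others. Different clients may have the same requirement set.

Unless stated otherwise, codes are scalar linear, as in [3]. A code of length $K$ is a $K\times m$ matrix $\boldsymbol A$ over a finite field, and the server broadcasts $\boldsymbol x=\boldsymbol A\boldsymbol b$. The code *satisfies* a set $R$ if a client with requirement set $R$ can decode $b_j$ for some $j\in R$. Otherwise it is *bad* for $R$.

### A. Reporting protocols

An $(r,B)$-*protocol*, with $r,B\ge1$, runs in $r$ rounds. In each round, every client sends a $B$-bit *report*. The report is a function of her index, her requirement set, and all reports from earlier rounds. The server then outputs a code, as a function of the reports. For every input $R_1,\dots,R_n$, this code must satisfy every $R_i$.

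We do not charge for computation or for announcing the code, and the field may depend on the reports. The *length* of a protocol is the largest length of a code that it outputs. We denote by $K_r(m,n,B)$ the least length of an $(r,B)$-protocol. In this notation, [3] shows that $K_1(m,n,m)=O(\log^2 n)$.

### B. The decoding criterion

Let $\boldsymbol A_R$ consist of the columns of $\boldsymbol A$ indexed by $R$.

**Lemma 1** ([3], [5]). *A client with requirement set $R$ can decode $b_j$, $j\in R$, if and only if $\operatorname{rank}\boldsymbol A_{R\setminus\{j\}}<\operatorname{rank}\boldsymbol A_R$.*

Hence the sets satisfied by a code depend only on the matroid of its columns. We say that a row of zeros and ones *isolates* $R$ if it has exactly one 1 in the positions of $R$. A code containing such a row satisfies $R$ over every field.

## III. DETERMINISTIC PROTOCOLS

We first describe a protocol and bound its length. We then prove a lower bound for all protocols, and compare the two.

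### A. Protocol description

The server and the clients agree in advance on a *library* of codes, in the spirit of Newman's method [10]. The library is large, but each requirement set has few bad codes in it.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all integers $N\ge m\ge2$ and $T\ge1$, there is a list of $N$ binary codes, each of length at most*

$$(1+\varepsilon)\frac mT+C_\varepsilon\log m\log N,$$

*such that for every nonempty $R\subseteq[m]$, fewer than $T$ of these codes have no row isolating $R$.*

The proof is given in Appendix A. It obtains the leading constant from fountain codes [11], [12].

Set

$$\ell=\lfloor\log n+r\log(B+1)\rfloor+1,\qquad h=\lceil\log(\ell+1)\rceil,\qquad L^+=\ell+r(h+1). \tag{2}$$

For $n\ge m$, we take the library with $N=2^{r\ell}$ and $T=\lfloor(rB/L^+)^r\rfloor+1$. Every client then has at most $(rB/L^+)^r$ bad codes. We name the codes by tuples $(z_1,\dots,z_r)$ of $\ell$-bit strings. Round $\rho$ fixes $z_\rho$, in two phases.

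*Reporting Phase*: Suppose that client $i$ has $\beta$ bad codes whose names begin with $z_1,\dots,z_{\rho-1}$, and that $\beta(z)$ of these names continue with $z$. If $\beta=0$, she lists nothing. Otherwise she allots $\lfloor B\beta(z)/\beta\rfloor$ bits to each string $z$. Whenever this allotment exceeds $h$, she lists the prefix of $z$ of length

$$\min\{\ell,\ \lfloor B\beta(z)/\beta\rfloor-h\}, \tag{3}$$

preceded by that length written in $h$ bits. The allotments sum to at most $B$, and she pads the report with zeros.

*Selection Phase*: Let $y_i(z)$ be the length of the longest string just listed by client $i$ that is a prefix of $z$, or 0 if there is none. The server keeps a score $Y_i$ for each client, and selects $z_\rho$ as in Alg. 1.

---

**Algorithm 1** Prefix Reporting Protocol

1: **Initialization**: Set $Y_i=0$ for all $i\in[n]$.
2: **for** $\rho=1:r$ **do**
3: &emsp; Each client reports the prefixes specified by (3).
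4: &emsp; Let $z_\rho$ be the first $z\in\{0,1\}^\ell$ minimizing $\sum_i2^{Y_i+y_i(z)}$.
5: &emsp; Announce $z_\rho$, and add $y_i(z_\rho)$ to $Y_i$ for all $i$.
6: **end for**
7: Output the code named $(z_1,\dots,z_r)$.

---

### B. Protocol performance

**Lemma 3.** *The code output by Alg. 1 satisfies every client.*

*Proof.* A client lists at most $B$ strings in a round. A string of length $y$ is a prefix of a uniformly random $z$ with probability $2^{-y}$. Therefore $\mathbb E_z\,2^{y_i(z)}\le1+B$, and each round multiplies $\sum_i2^{Y_i}$ by at most $1+B$. At the end, every client has

$$Y_i\le\log n+r\log(B+1)<\ell. \tag{4}$$

Suppose that the output is bad for client $i$. Let $\beta_\rho$ count her bad codes whose names begin with $z_1,\dots,z_\rho$. All these counts are positive, $\beta_0\le(rB/L^+)^r$, and $\beta_r=1$.

Let $y^{(\rho)}$ be the amount added to her score in round $\rho$. By (4), $y^{(\rho)}<\ell$. So (3) gives $y^{(\rho)}\ge\lfloor B\beta_\rho/\beta_{\rho-1}\rfloor-h$; this is also true, trivially, if the allotment of $z_\rho$ was at most $h$. Thus $\beta_\rho<\beta_{\rho-1}(y^{(\rho)}+h+1)/B$. By the AM–GM inequality,

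$$1=\beta_r<\beta_0\prod_{\rho=1}^r\frac{y^{(\rho)}+h+1}{B}\le\beta_0\left(\frac{Y_i+r(h+1)}{rB}\right)^r\le\beta_0\left(\frac{L^+}{rB}\right)^r\le1,$$

a contradiction. $\square$

**Theorem 1.** *For $n\ge m\ge2$ and $\varepsilon\in(0,1)$, with $\ell$ and $L^+$ as in (2),*

$$K_r(m,n,B)\le(1+\varepsilon)\,m\left(\frac{L^+}{rB}\right)^r+C_\varepsilon\,r\ell\log m .$$

*The bound is attained over any prescribed finite field.*

*Proof.* Apply Lemmas 2 and 3, using $T>(rB/L^+)^r$ and $\log N=r\ell$. $\square$

### C. Lower bound

No fixed distribution of instances can prove our bound, because a short random code is likely to satisfy any given instance. Instead, we turn a protocol into a short list of codes that handles all requirement sets at once. A list *covers* a family of sets if each set in the family is satisfied by some code in the list. The next lemma extends the bound of [5] to codes over several fields.

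**Lemma 4.** *A list of codes that covers all nonempty subsets of $[m]$ has total length at least $m$, even if the codes use different fields.*

*Proof.* Start with $R=[m]$. While $R$ is nonempty, some code lets a client with requirement set $R$ decode some $b_j$, $j\in R$; delete $j$ from $R$. By Lemma 1, each of the $m$ deletions decreases the sum of $\operatorname{rank}\boldsymbol A_R$ over the list. Initially this sum is at most the total length. $\square$

We also need to count lists. Nelson [13, Theorem 1.1] proved that, for $m\ge12$, at most $2^{m^3/4}$ matroids on $[m]$ are representable over some field. We identify codes with the same matroid. Then, whenever $sK<m$, there are at most $2^\Delta$ lists of $s$ codes of length $K$, where

$$\Delta=\begin{cases}m^4&\text{if all fields are allowed,}\\ m^2\log q&\text{if only }\mathbf F_q\text{ is allowed.}\end{cases} \tag{5}$$

In the second case we simply count matrices.

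A *transcript* is a sequence of all the reports in some initial rounds, arising on some input. The inputs that produce a given transcript form a product $\mathcal F_1\times\dots\times\mathcal F_n$, since each report depends only on one requirement set and on earlier reports. The following lemma removes the rounds one at a time. Its sampling step is in the style of Clarkson's algorithm [14].

**Lemma 5.** *Let $m\ge12$. Consider an $(r,B)$-protocol of length $K$ and an integer $t\ge1$ with $Kt^r<m$. For every transcript with $\rho$ rounds remaining, some list of $t^\rho$ codes of length $K$ covers $\mathcal F_i$ for all but at most*

$$E_\rho=\Delta\,2^{\rho(B/t+2)}$$

*indices $i$.*

*Proof.* For $\rho=0$, the output code covers every $\mathcal F_i$. Assume the claim for some $\rho<r$, and consider a transcript with $\rho+1$ rounds remaining. The next report of client $i$ partitions $\mathcal F_i$ into at most $2^B$ nonempty *cells*. Every choice of one cell per client gives a transcript with $\rho$ rounds remaining. By induction, for every such choice, some list of $t^\rho$ codes covers all but at most $E_\rho$ of the chosen cells.

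Now choose the cells independently, from arbitrary distributions. For a fixed list of $t^\rho$ codes, let $X$ count the chosen cells that it does not cover. We claim that

$$\text{some list has }\ \mathbb EX\le4E_\rho. \tag{6}$$

Indeed, $X$ is a sum of independent indicators. If $\mathbb EX>4E_\rho$, then

$$\Pr[X\le E_\rho]\le2^{E_\rho}\,\mathbb E\,2^{-X}\le2^{E_\rho}e^{-\mathbb EX/2}<2^{-E_\rho}\le2^{-\Delta}.$$

If this held for all lists, the union bound would give a choice of cells for which every list has $X>E_\rho$. This contradicts the previous paragraph, and proves (6).

We apply (6) $t$ times. In step $\tau$, client $i$ uses the uniform distribution on her *remaining* cells, namely those not covered by any single list selected earlier. Let $p_{i\tau}$ be the fraction of them that the new list does not cover. A client with no remaining cells uses any distribution, and we set $p_{i\tau}=0$. Then $\sum_ip_{i\tau}\le4E_\rho$ for every $\tau$.

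If client $i$ has a remaining cell after $t$ steps, then $\prod_\tau p_{i\tau}\ge2^{-B}$. By the AM–GM inequality, $\sum_\tau p_{i\tau}\ge t\,2^{-B/t}$. There are therefore at most $4E_\rho2^{B/t}=E_{\rho+1}$ such clients. Together, the $t$ selected lists contain $t^{\rho+1}$ codes and cover $\mathcal F_i$ for every other client. $\square$

**Theorem 2.** *Let $m\ge12$, and suppose that $L^-=\log(n/m^4)-2r$ is positive. Then*

$$K_r(m,n,B)\ge m\left(\frac{L^-}{rB+L^-}\right)^r.$$

*For protocols restricted to $\mathbf F_q$, the same holds with $m^2\log q$ in place of $m^4$.*

*Proof.* Let $t=\lfloor rB/L^-\rfloor+1$, and suppose that a protocol has length $K<m/t^r$. Apply Lemma 5 to the empty transcript, for which every $\mathcal F_i$ consists of all nonempty subsets of $[m]$. Since $rB/t<L^-$, we have $E_r<\Delta\,2^{L^-+2r}=n$. So some $\mathcal F_i$ is covered by a list of total length $Kt^r<m$, contrary to Lemma 4. Finally, $t\le(rB+L^-)/L^-$. $\square$

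### D. The optimal tradeoff

**Theorem 3.** *Fix $r$, let $m\to\infty$, and let $\Lambda$ be as in (1).*

*1) If $n\ge m^5$ and $\log m\log n\le\Lambda\le m$, then $K_r(m,n,B)=\Theta(\Lambda)$, with constants depending only on $r$.*

*2) If $\log m=o(\log n)$, $\log m\log n=o(\Lambda)$ and $\Lambda=o(m)$, then $K_r(m,n,B)=(1+o(1))\Lambda$.*

*Proof.* In both parts, $\Lambda\le m$ gives $\log n\le rB$. Then $\log m\log n\le\Lambda\le m\log n/(rB)$ gives $B\le m$. Hence $L^+=\log n+O(\log m+\log\log n)$, and the additive term in Theorem 1 is $O(C_\varepsilon\log m\log n)$.

In part 1, we have $\frac16\log n\le L^-\le rB$ for large $m$, and $L^+=O(\log n)$. Theorems 1 and 2 give the claim.

In part 2, both $L^+$ and $L^-$ are $(1+o(1))\log n$, and $L^-=o(B)$. The same theorems place $K_r(m,n,B)/\Lambda$ between $1-o(1)$ and $1+\varepsilon+o(1)$, for every fixed $\varepsilon$. $\square$

**Corollary 1.** *Fix $r$ and a sufficiently large constant $C=C(r)$, and let $m^5\le n\le m^{O(1)}$. The least $B$ for which $K_r(m,n,B)\le C\log^2 n$ is $\Theta\big(m^{1/r}(\log n)^{1-2/r}\big)$.*

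*Proof.* By Theorem 2, length $K$ requires $rB\ge L^-\big((m/K)^{1/r}-1\big)$, and here $L^-=\Theta(\log n)$. Conversely, Theorem 1 with $B=\lceil(m/\log^2n)^{1/r}\log n\rceil$ gives length $O(\log^2 n)$. $\square$

Over a fixed field, the second form of Theorem 2 lets us replace $m^5$ in both statements by $m^{2+\gamma}$, for any fixed $\gamma>0$. The constants then depend on $\gamma$ as well.

## IV. DISCUSSION

Formula (1) has a simple reading. By Lemma 4, any list of fewer than $m/K$ codes of length $K$ can be entirely bad for one client. Ruling out one code, precisely enough that $n$ clients do not together rule out everything, costs her about $\log n$ bits. This explains $KB\approx m\log n$ in one round. With $r$ rounds, both proofs divide these $\log n$ bits among the rounds, and the equal division is the extreme case. We now turn to running time, and then to more general codes.

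*Running time:* The library in Alg. 1 comes from the probabilistic method. In one round we can do without it, at the price of a constant factor.

**Theorem 4.** *For $m,n\ge2$ and $24\log m\le B\le m$, there is an explicit $(1,B)$-protocol that outputs a binary code of length $O\big(\frac mB\log n+\log^2n\big)$. The clients and the server run in deterministic polynomial time.*

The proof is given in Appendix B. Each client describes only one interval of her requirement set. Taking $B=\lceil m/\log n\rceil$ attains the one-round bound of Corollary 1.

*Nonlinear codes and server memory:* A *general code* of length at most $K$, over a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$, is any function of $\boldsymbol b\in\mathcal A^m$ that takes at most $|\mathcal A|^K$ values. It satisfies $R$ if, for some fixed $j\in R$, the codeword and the messages outside $R$ determine $b_j$. Vector linear codes are a special case.

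A *one-pass algorithm* with $M$ bits of memory reads $R_1,\dots,R_n$ in order. After each client, it keeps one of at most $2^M$ states. The new state is a function of the old state, the index $i$ and the set $R_i$. The last state determines a code, which must satisfy all clients on every input.

**Theorem 5.** *Let $K\ge1$ be an integer, $w=2K$, and $g=\lfloor w\log(2m+1)\rfloor+1$. Allow general codes of length at most $K$, over any alphabets.*

*1) If $n\ge2g(w+1)$, every $(1,B)$-protocol has $B\ge m/(14K^2)$.*

*2) Every one-pass algorithm has*

$$M\ge\frac25\left\lfloor\frac{n}{g(w+1)}\right\rfloor\left\lfloor\frac{m}{8gw(w+1)}\right\rfloor .$$

The proof is given in Appendix C. There are too many general codes to count, so it counts small patterns of side information instead. When both floors are positive, the second bound is $\Omega(nm/(K^5\log^2m))$. For $K$ polylogarithmic in $m$, storing the entire instance is then optimal up to a polylogarithmic factor.

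*Limitations:* We have not determined the right dependence on $K$ for general codes, and our bounds for several rounds concern scalar linear codes only. We also do not know the smallest $n$ for which Theorem 3 holds. Some restriction on $n$ is necessary when $r\ge2$. In the first round each client can name one missing message, and in the second she can say which of the named messages she lacks. BinGreedy then gives length $O(\log^2n)$ with $B=\max\{n,\lceil\log m\rceil\}$.

## V. CONCLUSION

Randomness can be removed from pliable index coding in polynomial time, but the server must then learn a great deal about its clients. For scalar linear codes, a fixed number of rounds and sufficiently many clients, Theorem 3 determines how much, including the leading constant when $n$ is superpolynomial in $m$.

## APPENDIX A
## PROOF OF THE LEMMA ABOUT THE LIBRARY

We draw all rows of all $N$ codes independently. There are two kinds of rows.

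*Rows for one scale.* A set $R$ has *scale* $s$ if $2^{s-1}<|R|\le2^s$, where $0\le s\le\lceil\log m\rceil$. Let $2^{H_s}$ be the number of sets of scale $s$. An $s$-row has independent entries, each equal to 1 with probability $p=2^{-s-1}$. It isolates a set $R$ of scale $s$ with probability at least $p|R|(1-p|R|)\ge3/16$. So four $s$-rows all fail to isolate $R$ with probability less than $1/2$.

To *handle* scale $s$, we give each code $4\lceil H_s/T+4\log N\rceil$ such rows. The probability that some set of this scale is isolated by no row of some $T$ codes is at most

$$2^{H_s}N^T\,2^{-H_s-4T\log N}\le m^{-3}.$$

There are at most $m$ scales, so with probability at least $3/4$ this happens for no handled scale.

For $2^s\le m$ we have $H_s\le2^s\log(em/2^s)$, and always $H_s\le m$. Summing over $s$, handling all scales costs $O(m/T+\log m\log N)$ rows per code. For $\delta\le1/4$, handling just the scales of the sets of size at most $\delta m$ costs

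$$O\big(\delta\log(1/\delta)\,m/T+\log m\log N\big) \tag{7}$$

rows per code.

*Fountain rows.* The *peeling decoder* repeatedly finds a row with exactly one 1 among the unrecovered messages, and recovers that message. We use the following result of Shokrollahi [12, Lemma 4]. For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $m$, some distribution on binary rows of length $m$ has this property: from $\lceil(1+\eta/2)m\rceil+1$ independent rows, the peeling decoder recovers at least $(1-\delta)m$ messages with probability at least $1-e^{-cm}$, where $\delta=\eta/(4+4\eta)$.

When the decoder succeeds, every $R$ with $|R|>\delta m$ is isolated by one of these rows. Indeed, $R$ contains a recovered message, and the row that recovered the first such message isolates $R$.

*Choice of parameters.* Fix $\eta$ so small that $\eta/2$ plus the coefficient of $m/T$ in (7) is at most $\varepsilon$. Let $m_0$ be large enough that the cited result applies and $(2/e)^{cm}\le1/2$ for all $m\ge m_0$.

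If $m<m_0$ or $T\log N>cm$, then $m/T=O_\varepsilon(\log N)$, and handling all scales proves the lemma.

Otherwise, we handle the scales of the sets of size at most $\delta m$, and give each code $\lceil((1+\eta/2)m+2)/T\rceil$ fountain rows. Any $T$ codes together contain enough fountain rows for the cited result. The probability that it fails for some $T$ codes is at most $N^Te^{-cm}\le1/2$. So the library has the required property with probability at least $1/4$, and (7) gives the stated length. $\square$

## APPENDIX B
## PROOF OF THE THEOREM ABOUT RUNNING TIME

Pad the number of messages to a power of two, using dummy messages known to all clients. Let $u$ be the largest power of two with $u\le B/12$. At *level* $a=0,1,\dots$, partition the messages into consecutive intervals of length $u2^a$, stopping when there is a single interval. There are $O(m/B)$ intervals in total, and fewer than $4m$. Put $d_a=u/(a+2)$.

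*The reports.* Client $i$ finds the lowest level $a$ at which some interval $I$ has $|R_i\cap I|\ge d_a$. She reports the first such $I$ and the set $R_i\cap I$. If there is no such level, she reports the top interval and all of $R_i$.

A set reported at level $a$ has size at most $3d_a$. For $a=0$, this holds because $u=2d_0$. For $a\ge1$, both halves of the interval failed the test, so the size is less than $2d_{a-1}\le3d_a$. For each interval, the number of possible reported sets is thus at most $2^u$ if $a=0$, and otherwise at most

$$\left(\frac{e\,u2^a}{3d_a}\right)^{3d_a}\le\left(4^{a+2}\right)^{3u/(a+2)}=2^{6u}.$$

There are at most $4m\,2^{B/2}\le2^B$ possible reports. They can be encoded and decoded in polynomial time by lexicographic ranking.

*The code.* Fix an interval $I$ at level $a$, and consider the clients who reported it with a set of size $k\in[d_a,3d_a]$. If there are any, then $3d_a\ge1$. Draw a row supported on $I$, whose entries are independently 1 with probability $p=1/(6d_a)$. It isolates the requirement set of each such client with probability at least $kp(1-kp)>1/8$.

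All conditional isolation probabilities can be computed from the reports. The method of conditional expectations, as used for radio broadcast in [15], therefore finds a row that serves at least one eighth of these clients. Repeating on the rest, we serve them all with $O(\log n)$ rows. Over all intervals, this takes $O((m/B)\log n)$ rows.

Every other client has reported her whole requirement set. BinGreedy [3, Theorem 1] serves these clients with $O(\log^2n)$ further rows, in polynomial time. $\square$

## APPENDIX C
## PROOF OF THE THEOREM ABOUT GENERAL CODES

A *pattern* on $V\subseteq[m]$ is a pair $(W,X)$ with $X\subseteq W\subseteq V$ and $|W|\le w$. There are at most $(2m+1)^w<2^g$ patterns. A set $R$ *realizes* the pattern if $R\cap W=X$.

**Lemma 6.** *Let $[m]\supseteq U_0\supseteq\dots\supseteq U_{w+1}$, and let $\mathcal F$ be a family of nonempty subsets of $[m]$. Suppose that, for each $k=0,\dots,w$, every pattern on $U_{k+1}$ is realized by a member of $\mathcal F$ contained in $U_k$. Then no general code of length at most $K=w/2$ satisfies all members of $\mathcal F$.*

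*Proof.* Suppose that such a code exists. Let $\boldsymbol x$ be its codeword for independent uniform messages, and put

$$f(R)=H\big(\boldsymbol x\mid\boldsymbol b_{[m]\setminus R}\big)/\log|\mathcal A|.$$

The function $f$ is monotone, $f(\emptyset)=0$, and $f\le K$. Say that $R$ *decodes* $j\in R$ if $\boldsymbol x$ and $\boldsymbol b_{[m]\setminus R}$ determine $b_j$. In that case every subset of $R$ containing $j$ also decodes $j$, and

$$f(R)-f(R\setminus\{j\})=I\big(\boldsymbol x;b_j\mid\boldsymbol b_{[m]\setminus R}\big)/\log|\mathcal A|=1. \tag{8}$$

Call $W$ *heavy* if $f(Y)\ge|Y|/2$ for all $Y\subseteq W$. We show that a heavy $W\subseteq U_{k+1}$ with $|W|\le w$ extends to a larger heavy subset of $U_k$.

Let $X$ be the union of all subsets of $W$ that decode nothing. Choose $R\in\mathcal F$ with $R\subseteq U_k$ and $R\cap W=X$. This set decodes some $j$. If $j\in W$, then $j$ lies in a subset of $X\subseteq R$ that decodes nothing, which is impossible. So $j\notin W$.

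Suppose that $W\cup\{j\}$ is not heavy. Then some $Y\subseteq W$ has $f(Y\cup\{j\})<(|Y|+1)/2$. For each $y\in Y$,

$$f(Y)-f(Y\setminus\{y\})<\frac{|Y|+1}2-\frac{|Y|-1}2=1.$$

By (8), $Y$ decodes nothing, and so $Y\subseteq X\subseteq R$. But then $Y\cup\{j\}$ decodes $j$, and $f(Y\cup\{j\})=f(Y)+1\ge|Y|/2+1$, a contradiction.

Start with $W=\emptyset$, and add one element for each of $k=w,\dots,0$. We obtain a heavy set of size $w+1$, which contradicts $f\le w/2$. $\square$

For both parts of Theorem 5, we construct sets $U_k$ and a family $\mathcal F$ as in Lemma 6, such that a single output code must satisfy all of $\mathcal F$. We start from $U_0=[m]$. Phase $k$, for $k=0,\dots,w$, defines $U_{k+1}$.

*Proof of part 1.* Suppose that $m>14K^2B$, so that $m>2Bw(w+1)+w$. Each phase uses $2g$ new clients and removes at most $2Bw$ messages. Hence $|U_k|>(2B+1)w$ at the start of phase $k$.

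During the phase we keep sets $X^*\subseteq Z\subseteq U_k$, both initially empty. Let $\mathcal G$ be the family of nonempty $R\subseteq U_k$ with $R\cap Z=X^*$. A report of a client is *alive* if she sends it on some member of $\mathcal G$. To *impose* a pattern $(W,X)$ on $U_k\setminus Z$, we add $W$ to $Z$ and $X$ to $X^*$.

As long as possible, impose a pattern that leaves at most half of the alive reports for at least $g$ of the $2g$ clients. Consider the sum, over these clients, of the logarithm of the number of alive reports. It starts at no more than $2gB$, and drops by at least $g$ in each step. After $2B+1$ steps it would be negative. This is impossible, because $Z\ne U_k$ would still hold, and so $\mathcal G$ would be nonempty. Thus the process stops with $|Z|\le2Bw$, and we put $U_{k+1}=U_k\setminus Z$.

Now choose a uniformly random alive report for each of the $2g$ clients, independently. Fix a pattern on $U_{k+1}$. Since the process has stopped, more than $g$ clients have the following property: with probability above $1/2$, her chosen report is sent on a member of $\mathcal G$ that realizes the pattern. The probability that this occurs for none of them is below $2^{-g}$. By the union bound, some choice of reports works for all patterns. Fix this choice, and add to $\mathcal F$ every set on which one of these clients sends her chosen report.

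After the last phase, give any unused clients the set $\{1\}$. All reports are now fixed, and so is the output code. Every member of $\mathcal F$ occurs in an input with these reports, so this code satisfies all of $\mathcal F$. This contradicts Lemma 6. $\square$

*Proof of part 2.* Let $n'$ and $t$ be the first and second floors in the statement, and suppose that $M<\frac25n't$. We feed the clients in blocks of $n'$, and fix the state after each block. This way of choosing states follows the compression arguments of [8], [9].

In phase $k$, start with $V=U_k$, and let $\mathcal Q$ be the set of all patterns on $U_k$. While $\mathcal Q$ is nonempty, apply one of the following steps.

• *Case 1:* Some message $j$ belongs to $W$ for at least $|\mathcal Q|/(4tw)$ patterns $(W,X)\in\mathcal Q$. Delete $j$ from $V$, and delete these patterns from $\mathcal Q$.

• *Case 2:* There is no such message. Generate a random block as follows. For each of its $n'$ clients, draw $t$ patterns $(W_1,X_1),\dots,(W_t,X_t)$ in turn. Each is uniform among the members of $\mathcal Q$ whose set $W$ is disjoint from those already drawn for this client. This condition excludes less than a quarter of $\mathcal Q$. Give the client the set

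$$R=U_k\setminus\bigcup_{a=1}^t(W_a\setminus X_a),$$

which realizes all $t$ patterns. We check below that it is nonempty.

For a state $\sigma$, let $\mathcal F_\sigma$ consist of the requirement sets contained in $U_k$ that occur in some block taking the current state to $\sigma$. Let $\mathcal Q_\sigma$ consist of the patterns in $\mathcal Q$ that no member of $\mathcal F_\sigma$ realizes. The random block can lead to $\sigma$ only if all $n't$ draws avoid $\mathcal Q_\sigma$.

If $|\mathcal Q_\sigma|\ge|\mathcal Q|/2$, each draw lands in $\mathcal Q_\sigma$ with conditional probability at least $1/4$. The total probability of reaching such a state is therefore at most $2^M(3/4)^{n't}<1$. So some reachable $\sigma$ has $|\mathcal Q_\sigma|<|\mathcal Q|/2$. Move to this state, add $\mathcal F_\sigma$ to $\mathcal F$, and replace $\mathcal Q$ by $\mathcal Q_\sigma$.

When $\mathcal Q$ is empty, put $U_{k+1}=V$. Every pattern on $U_{k+1}$ left $\mathcal Q$ through Case 2, so it is realized by a member of $\mathcal F$ contained in $U_k$.

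Initially $|\mathcal Q|<2^g$. In each phase, Case 1 therefore occurs at most $4twg$ times, and Case 2 at most $g$ times. In total we use at most $g(w+1)n'\le n$ clients and delete at most $4twg(w+1)\le m/2$ messages. In particular, $|U_k|\ge m/2>tw$ throughout, so all generated sets are nonempty.

Finally, give any remaining clients the set $\{1\}$. Each member of $\mathcal F$ occurs in an input that passes through all the chosen states. All these inputs produce the same code, which contradicts Lemma 6. $\square$
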